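# A Short Proof of the Cube-Root Guarantee for Agnostic Learning of Disjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathrm{OPT}_{disj}$ be the error of the best disjunction for an arbitrary distribution over $\{0,1\}^n$ and an arbitrary target function. Awasthi, Blum and Sheffet [1] showed that error $O(n^{1/3+\alpha}\cdot \mathrm{OPT}_{disj})+\epsilon$ can be reached in polynomial time, for every constant $\alpha>0$. We give a short proof of their theorem, with the slightly stronger bound

$$O\big((n\log n)^{1/3}\cdot \mathrm{OPT}_{disj}\big)+\epsilon .$$

The algorithm discards some negative examples by a greedy rule, adds at most one feature per variable, and minimizes a hinge loss. It needs no bucketing, recursion, randomized rounding or boosting. The bound on its training error comes from a harmonic sum, the Cauchy–Schwarz inequality and the AM–GM inequality.

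## 1 Introduction

A disjunction that fits the data perfectly is easy to find: keep the literals that no negative example satisfies. In the *agnostic* setting no disjunction need fit the data. The learner is then asked for a hypothesis of error at most $c\cdot\mathrm{OPT}_{disj}+\epsilon$, and the question is how small $c$ can be in polynomial time.

Peleg's algorithm [9] for the Red-Blue Set Cover problem [2] gives a factor of roughly $\sqrt n$. Awasthi, Blum and Sheffet [1] lowered this to $O(n^{1/3+\alpha})$, using hypotheses that are not disjunctions. Their proof builds a weak learner for homogeneous data, reduces general data to that case by a branching recursion of bucketing and removal steps, and then invokes an agnostic boosting theorem.

The closest later work is by Chlamtáč, Makarychev and Vakilian [4]. They approximate Red-Blue Set Cover with $n$ sets and $m$ elements within $O(n^{1/3}\log^{7/3}m)$, and extend their algorithm to two-sided error. It has the advantage of returning a disjunction. It bins the variables by degree, solves a linear program for each pair of a bin and a negative example, rounds the best solution, and repeats this inside a greedy covering loop. In a different regime, Diakonikolas, Kane and Ren [7] and Chen, Patel and Servedio [3] reach error $\mathrm{OPT}_{disj}+\epsilon$ in time $2^{\tilde O(n^{1/3})}$ for constant $\epsilon$.

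Both [1] and [4] work with one degree scale and one guessed negative example at a time. This yields only partial progress, which must then be amplified. We show that a suitable weighting of the variables handles all scales and all guesses in a single sum, so no amplification is needed.

### 1.1 Our Results

We prove the main theorem of [1] in the following form. As in [1], the hypothesis need not be a disjunction.

**Theorem 1** *There is an algorithm with the following guarantee. Let $\mathcal D$ be any distribution over $\{0,1\}^n$, $n\ge 2$, let $c^*:\{0,1\}^n\to\{1,-1\}$ be any target, and let $\epsilon,\delta\in(0,1)$. Using $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ time and random labeled examples, the algorithm finds a hypothesis $h$ that, with probability greater than $1-\delta$, satisfies*

$$\mathbf{err}_{\mathcal D}(h)\le O\big((n\log n)^{1/3}\cdot\mathrm{OPT}_{disj}\big)+\epsilon .$$

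*In particular, the error is $O(n^{1/3+\alpha}\cdot\mathrm{OPT}_{disj})+\epsilon$ for every constant $\alpha>0$.*

Theorem 1 follows by a union bound from a statement about finite samples. Throughout, $\rho$ is the least integer with $\rho^3\ge n(1+\lceil\log_2 n\rceil)$. Thus $\rho^3\ge n(1+\ln n)$ and $\rho=O((n\log n)^{1/3})$.

**Theorem 2** *There is a deterministic polynomial-time algorithm that takes $m$ labeled examples and an integer $1\le k\le m$, and returns a hypothesis $h$ from a fixed class $\mathcal H_{n,m}$ with $\ln|\mathcal H_{n,m}|=O(n^2\log(m+1))$. If some monotone disjunction makes at most $k$ mistakes on the examples, then $h$ makes at most $7\rho k$.*

Here is the idea. We look for a nonnegative function that is at least 1 wherever the best disjunction is true and has a small sum over the negative examples. If such a function is a combination of known features, linear programming finds one with no greater loss. The obvious candidate is the number of relevant variables set to 1. It fails because it can be very large on the negatives that the disjunction misclassifies.

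We use two functions instead. Weight each variable by $1/d^2$, where $d$ is the number of negatives that set it to 1. The first function, $U(x)$, is the total weighted overlap of $x$ with the misclassified negatives. If each negative has total overlap at most $L$ with all the negatives, then $U$ sums to at most $kL$ over the negatives. The second function, $V(x)$, counts the relevant variables of $x$, but divides each by the overlap of $x$ with the negatives containing that variable. It sums to at most $k^2$ over the negatives.

By construction, a relevant variable in $x$ forces $U(x)V(x)\ge1$. By AM–GM, a suitable combination of $U$ and $V$ is then at least 1 at every such $x$, and sums to at most $k\sqrt{kL}$ over the negatives. The overlap bound $L$ can be enforced by discarding about $(n\log n)/L$ negatives. The two costs balance at $k(n\log n)^{1/3}$.

Several ingredients come from earlier work. Discarding dense examples underlies the $\sqrt n$ bound of [9]. Ignoring overly frequent variables, and controlling hinge loss through overlaps with misclassified negatives, are taken from [1]. Lemma 5 is a bin-free analogue of [4, Lemma 3.1], proved by the harmonic charging familiar from greedy set cover [5]. Inequality (4) is a weighted form of de Caen's lower bound on the size of a union [6], with the same proof; see [11] for weighted bounds of this type. Fitting features by linear programming and then thresholding is standard in agnostic learning [8]. Our contribution is the choice of weights and features, together with the product argument.

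Section 2 fixes notation. Section 3.1 proves Theorem 2 when the overlap bound already holds, Section 3.2 enforces that bound, and Section 3.3 deduces Theorem 1. Section 4 lists some open questions.

## 2 Notation and Preliminaries

Write $\mathbf{err}_{\mathcal D}(h)=\Pr_{x\sim\mathcal D}[h(x)\ne c^*(x)]$, and let $\mathrm{OPT}_{disj}$ be its minimum over disjunctions. Adding the negation of each variable as a new variable only doubles $n$, so we may take the best disjunction $c^{opt}$ to be monotone.

An *instance* consists of positive examples $P$, negative examples $N$ and an integer $k\ge1$. Repeated examples count as distinct elements. For variables $i,j$, put

$$N_i=\{e\in N: e_i=1\},\qquad d_i=|N_i|,\qquad d_{ij}=|N_i\cap N_j| .$$

Variable $i$ is *rare* if $d_i\le k/n$, and *active* if $k/n<d_i\le k$. Let $I$ be the set of active variables. The *load* of a negative example $e$ is

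$$\ell(e)=\sum_{j\in I}\frac{e_j}{d_j}.$$

All of these quantities refer to the current set $N$, and are recomputed when an example is discarded.

We use three textbook results. The last two can be found in [10].

- Linear programs with rational coefficients can be solved in polynomial time.
- Halfspaces in $\mathbb R^p$ have VC dimension $p+1$. By Sauer's lemma, they therefore label any $M$ points in at most $(M+1)^{p+1}$ ways.
- By Hoeffding's inequality, the frequency of an event in $m$ independent trials differs from its probability by more than $\eta$ with probability at most $2\exp(-2m\eta^2)$.

## 3 Proof of Theorem 1

We begin with Theorem 2. Its algorithm first discards negatives of large load and then solves a linear program. We describe the second stage first.

### 3.1 Light Instances

**Definition 3** *An instance is* light *if $\ell(e)\le\rho^2/k$ for every $e\in N$.*

For each active variable $i$, define a feature on $\{0,1\}^n$ by

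$$\phi_i(x)=\begin{cases}\Big(\sum_{j\in I}x_j\,d_{ij}/d_j^2\Big)^{-1}&\text{if }x_i=1,\\[2pt] 0&\text{if }x_i=0.\end{cases}$$

When $x_i=1$ the sum contains the term $1/d_i$, so it is positive.

**Algorithm 1** A learner for light instances.

**Input:** An instance $(P,N,k)$.

**Step 1:** Among the functions $F(x)=\sum_{i=1}^n u_ix_i+\sum_{i\in I}v_i\phi_i(x)$ with all $u_i,v_i\ge0$, find one that minimizes

$$\mathrm{loss}(F)=\sum_{x\in N}F(x)+\sum_{x\in P}\max\{0,\,1-F(x)\}.$$

**Step 2:** Return the hypothesis that predicts $+1$ if $F(x)\ge1/2$, and $-1$ otherwise.

With a slack variable for each positive example, Step 1 is a linear program. Its coefficients are rationals of polynomial length, so the algorithm runs in polynomial time.

**Lemma 4** *If the instance is light and some monotone disjunction makes at most $k$ mistakes on it, then the output of Algorithm 1 makes at most $2(\rho+2)k$ mistakes on it.*

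**Proof:** All terms of the loss are nonnegative, and each mistake contributes at least $1/2$. It therefore suffices to exhibit a feasible function of loss at most $(\rho+2)k$.

Let $S$ be the set of variables of the disjunction, and let $B=\bigcup_{i\in S}N_i$ be the set of negatives it misclassifies. Since $|B|\le k$, every variable of $S$ is rare or active. Define the weighted overlap

$$K(x,e)=\sum_{j\in I}\frac{x_je_j}{d_j^2}.$$

Exchanging the order of summation gives two identities:

$$\sum_{x\in N}K(x,e)=\ell(e)\quad(e\in N),\qquad\qquad \sum_{e\in N_i}K(x,e)=\frac1{\phi_i(x)}\quad(i\in I,\ x_i=1).\tag{1}$$

Now put

$$U(x)=\sum_{e\in B}K(x,e),\qquad\qquad V(x)=\sum_{i\in S\cap I}\phi_i(x).$$

We need three facts about these functions.

*The product is large.* Suppose $x_i=1$ for some $i\in S\cap I$. Then $V(x)\ge\phi_i(x)$. Also $N_i\subseteq B$, so (1) gives $U(x)\ge1/\phi_i(x)$. Hence

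$$U(x)V(x)\ge1.\tag{2}$$

*$U$ is small on the negatives.* By (1) and lightness,

$$\sum_{x\in N}U(x)=\sum_{e\in B}\ell(e)\le\rho^2.\tag{3}$$

*$V$ is small on the negatives.* Fix $x$. Let $T=\{i\in S\cap I:x_i=1\}$ and $E=\bigcup_{i\in T}N_i\subseteq B$, and note that $K(x,e)>0$ for all $e\in E$. For $i\in T$, Cauchy–Schwarz and (1) give

$$d_i^2\le\Big(\sum_{e\in N_i}K(x,e)\Big)\Big(\sum_{e\in N_i}\frac1{K(x,e)}\Big)=\frac1{\phi_i(x)}\sum_{e\in N_i}\frac1{K(x,e)}.$$

Multiply by $\phi_i(x)/d_i^2$ and sum over $i\in T$:

$$V(x)\le\sum_{e\in E}\frac{\sum_{i\in T}e_i/d_i^2}{K(x,e)}\le|E|\le k.\tag{4}$$

The middle inequality holds because each numerator is part of the sum defining its denominator. Since $V$ vanishes on $N\setminus B$, it follows that

$$\sum_{x\in N}V(x)\le k^2.\tag{5}$$

To finish, consider

$$F^*(x)=\frac12\Big(\frac k\rho\,U(x)+\frac\rho k\,V(x)\Big)+\sum_{i\text{ rare}}x_i .$$

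This function is feasible, since $U$ is a nonnegative combination of the $x_j$ and $V$ is a sum of features $\phi_i$. By (3), (5) and the definition of a rare variable,

$$\sum_{x\in N}F^*(x)\le\frac12\Big(\frac k\rho\cdot\rho^2+\frac\rho k\cdot k^2\Big)+n\cdot\frac kn=(\rho+1)k.$$

Suppose $x$ satisfies the disjunction, so that $x_i=1$ for some $i\in S$. If $i$ is rare, then $F^*(x)\ge x_i=1$. If $i$ is active, then AM–GM and (2) give $F^*(x)\ge\sqrt{U(x)V(x)}\ge1$. So only positives that the disjunction misclassifies can contribute to the loss. There are at most $k$ of them, and each contributes at most 1. Therefore $\mathrm{loss}(F^*)\le(\rho+2)k$. ■

### 3.2 General Instances

Any instance can be made light by discarding violating negatives one at a time.

**Lemma 5** *Start from any instance, and repeatedly discard a negative example whose current load exceeds $\rho^2/k$. This process reaches a light instance after at most $\rho k$ steps.*

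**Proof:** When $e$ is discarded, split its load among the variables by charging $1/d_j$ to each active $j$ with $e_j=1$. Each such $d_j$ then drops by one. So a given variable is charged $1/d$ at most once for each integer $d\in(k/n,k]$. If $a$ is the least such integer, the variable's total charge is at most

$$\sum_{d=a}^k\frac1d\le\frac1a+\ln\frac ka\le1+\ln n.$$

All charges together are thus at most $n(1+\ln n)\le\rho^3$. Each step charges more than $\rho^2/k$, so there are at most $\rho k$ steps. ■

**Algorithm 2** A learner for general instances.

**Input:** An instance $(P,N,k)$ with $m$ examples.

**Step 1:** While some $e\in N$ has $\ell(e)>\rho^2/k$, remove the first such $e$ and recompute the counts, the active set and the loads.

**Step 2:** Run Algorithm 1 on the remaining instance and return its hypothesis.

**Proof of Theorem 2:** Algorithm 2 is deterministic and runs in polynomial time. Suppose a monotone disjunction makes at most $k$ mistakes on the input. This remains true after Step 1, so Lemma 4 applies. Even if every discarded example is misclassified, Lemmas 4 and 5 bound the number of mistakes by

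$$\rho k+2(\rho+2)k\le7\rho k.$$

Let $\mathcal H_{n,m}$ be the set of Boolean functions that Algorithm 2 can return on $m$ examples, for any $k$. The features are determined by $I$ and the counts $(d_{ij})_{i,j\in I}$, since $d_j=d_{jj}$. So there are at most $2^n(m+1)^{n^2}$ feature maps. For each map, the hypothesis is a halfspace in at most $2n$ dimensions, evaluated at no more than $2^n$ points. Hence

$$|\mathcal H_{n,m}|\le2^n\,(m+1)^{n^2}\,(2^n+1)^{2n+1},$$

and the logarithm of this bound is $O(n^2\log(m+1))$. ■

### 3.3 Strong Learning

Theorem 2 already gives small training error, so it remains only to pass from the sample to $\mathcal D$.

**Proof of Theorem 1:** Let $\eta=\epsilon/(8\rho)$, and draw

$$m=\Theta\Big(\eta^{-2}\big(n^2\log(n/\eta)+\log(1/\delta)\big)\Big)$$

examples. With a large enough constant, $m\eta\ge1$ and $2(|\mathcal H_{n,m}|+1)\exp(-2m\eta^2)<\delta$. Run Algorithm 2 on this sample for each $k=1,\dots,m$, and return the hypothesis $h$ with the fewest mistakes on the whole sample. The running time is $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.

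The class $\mathcal H_{n,m}$ does not depend on the sample. By Hoeffding's inequality and a union bound, with probability greater than $1-\delta$ every function in $\mathcal H_{n,m}\cup\{c^{opt}\}$ has training error within $\eta$ of its true error. Assume this holds.

Let $k$ be the number of training mistakes of $c^{opt}$, or 1 if it makes none. In both cases $k/m\le\mathrm{OPT}_{disj}+\eta$. By Theorem 2, the run with this $k$ makes at most $7\rho k$ mistakes, and hence so does $h$. Therefore

$$\mathbf{err}_{\mathcal D}(h)\le\frac{7\rho k}m+\eta\le7\rho\,(\mathrm{OPT}_{disj}+\eta)+\eta\le7\rho\cdot\mathrm{OPT}_{disj}+\epsilon .$$

Since $\rho=O((n\log n)^{1/3})$, the theorem follows. ■

## 4 Future Directions

The only logarithm in the approximation factor comes from the harmonic sum in Lemma 5. Can it be avoided, giving $O(n^{1/3})$? It would also be useful to know whether a program like the one in Algorithm 1 can be rounded to a disjunction. That might give an equally short proof of the Red-Blue Set Cover bound of [4].

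The larger question, raised in [1], is whether the exponent can be lowered, for instance to $1/4$. For Red-Blue Set Cover, [4] gives conditional evidence that one cannot go below $1/4$. Our argument uses a product of two functions, built from the counts of variables and of pairs of variables. A natural next step is to try longer products built from higher-order counts.

## References

[1] P. Awasthi, A. Blum, and O. Sheffet. Improved guarantees for agnostic learning of disjunctions. In *COLT*, 2010.

[2] R. D. Carr, S. Doddi, G. Konjevod, and M. Marathe. On the red-blue set cover problem. In *SODA*, pages 345–353, 2000.

[3] X. Chen, S. Patel, and R. A. Servedio. A mysterious connection between tolerant junta testing and agnostically learning conjunctions. arXiv:2504.16065, 2025.

[4] E. Chlamtáč, Y. Makarychev, and A. Vakilian. Approximating Red-Blue Set Cover and Minimum Monotone Satisfying Assignment. In *APPROX/RANDOM*, 2023. arXiv:2302.00213.

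[5] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3):233–235, 1979.

[6] D. de Caen. A lower bound on the probability of a union. *Discrete Mathematics*, 169:217–220, 1997.

[7] I. Diakonikolas, D. M. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.

[8] A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37(6):1777–1805, 2008.

[9] D. Peleg. Approximation algorithms for the Label-Cover$_{\mathrm{MAX}}$ and Red-Blue Set Cover problems. *Journal of Discrete Algorithms*, 5(1):55–64, 2007.

[10] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[11] J. Yang, F. Alajaji, and G. Takahara. On bounding the union probability using partial weighted information. arXiv:1506.08331, 2015.
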